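# THE CLOSURE CONDITION FOR SUPREMUM FUNCTIONS AND BRINKMAN'S LAW FOR ARBITRARY OBSTACLES IN DIMENSIONS TWO AND THREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stokes energy is the supremum of a family of penalized Dirichlet energies. We prove that, in dimensions two and three, this family satisfies the closure condition of supremum calculus uniformly over all open subsets of a bounded set. Consequently, every sequence of such open sets has a subsequence along which the Stokes problems converge to a Brinkman problem, with a friction term comparable to the scalar capacitary limit. Nothing is assumed about the regularity, size, or separation of the obstacles.

## 1. Introduction

Let $\{f_i:i\in I\}$ be proper convex functions on a real locally convex space, none of them assumed lower semicontinuous, and let $\psi$ be their supremum. The subdifferential calculus for $\psi$ depends on the closure condition

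$$\operatorname{cl}\psi=\sup_{i\in I}\operatorname{cl}f_i .\tag{1.1}$$

Under (1.1), Hantoute, López, and Zălinescu [11] expressed $\partial\psi$ through the $\epsilon$-subdifferentials of the $f_i$ and the normal cones to finite-dimensional sections of $\operatorname{dom}\psi$. Li and Ng [16] obtained the same formula assuming (1.1) only on the closures of those sections.

If $\psi$ encodes a constraint, however, these normal cones contain the very multipliers one wants to compute. Recovering them from the data alone calls for (1.1) in full, whose dual form is $\operatorname{epi}\psi^*=\operatorname{cl}\operatorname{co}\bigcup_i\operatorname{epi}f_i^*$ [16, Corollary 2.6]. When the data vary, one also needs (1.1) to survive passage to the limit.

We settle both questions for the incompressibility constraint. Let $n\in\{2,3\}$ and let $D\subset\mathbb R^n$ be bounded and open. For an open set $\Omega\subseteq D$ and $\lambda=0,1,2,\dots$, put

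$$f^\Omega_\lambda(u):=\int|\nabla u|^2+\lambda\int(\operatorname{div}u)^2\quad\text{for }u\in C_c^\infty(\Omega;\mathbb R^n),\tag{1.2}$$

and $f_\lambda^\Omega:=+\infty$ elsewhere. Then $\psi^\Omega:=\sup_\lambda f^\Omega_\lambda$ is the Stokes energy on solenoidal test fields.

Our main result, Theorem 3.2, states that every sequence of open sets $\Omega_j\subseteq D$ has a subsequence for which

$$\Gamma\text{-}\lim_j\ \sup_\lambda f_\lambda^{\Omega_j}=\sup_\lambda\ \Gamma\text{-}\lim_j f_\lambda^{\Omega_j}.\tag{1.3}$$

The common value is the Brinkman energy

$$\Psi(u)=\int|\nabla u|^2+\int Mu\cdot u\,d\mu\quad\text{if }\operatorname{div}u=0,\qquad \Psi(u)=+\infty\ \text{ otherwise}.\tag{1.4}$$

Here $\mu$ is the limit measure of the scalar Dirichlet problems in $\Omega_j$, and $M$ is a matrix field with $I\le M\le C_nI$. In particular, no arrangement of walls, pipes, and cavities produces a nonlocal term in the limit.

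For the Laplacian, limits in arbitrary sequences of domains were described by Dal Maso and Mosco [6]. Their theory was extended to uniformly elliptic systems in [4, 7], with constants that degenerate as $\lambda\to\infty$ in (1.2). For the Stokes system, the law proposed by Brinkman [3] was derived by Allaire [1] for periodic holes, and under abstract hypotheses that include a bounded restriction operator. Later work treats separated particles [9, 14] and random overlapping balls [10]. These derivations rely on assumptions about the holes in order to correct the divergence. For arbitrary sets there is no uniformly bounded correction (Example 3.1).

For a constant sequence, (1.3) reduces to (1.1). This special case is the question whether solenoidal test fields are dense among the solenoidal fields of $H^1_0(\Omega)$. It goes back to [13, 15, 17]; see [8, 19] for planar results under hypotheses on the complement. It is a by-product here. The main issue in (1.3) is to restore incompressibility, uniformly in $\Omega$, with an *arbitrarily small* increase of energy.

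Section 2 contains the notation and the auxiliary estimates. The main results, their consequences, and two examples are given in section 3.

## 2. Notations and preliminary results

Throughout, $n\in\{2,3\}$ and, after a dilation, $D\subseteq B(0,1)$. Fields are extended by zero, $\|\cdot\|$ is the $L^2$ norm, and $X:=H_0^1(D;\mathbb R^n)$. We write $\mathcal D(\Omega):=C_c^\infty(\Omega;\mathbb R^n)$, and $V(\Omega)$ for the closure in $X$ of its solenoidal members.

The constants $C,c>0$ depend only on $n$. We use two small parameters. The first, $\delta$, is the reciprocal of an integer and is chosen depending on $n$. The second, $\kappa$, is then chosen depending on $n$ and $\delta$. Constants implicit in $\lesssim$ may depend on $n,\delta,\kappa$, and so ultimately on $n$ alone.

### 2.1. Limits of the penalized energies

All $\Gamma$-limits are taken in $L^2$. We use the following facts from [5]: every sequence of functionals has a $\Gamma$-convergent subsequence; the limit is unchanged if the functionals are replaced by their closures; and a $\Gamma$-limit of nonnegative quadratic forms is a quadratic form.

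By [6], every sequence of open sets $\Omega_j\subseteq D$ has a subsequence for which $f_0^{\Omega_j}$ $\Gamma$-converges to $\|\nabla u\|^2+\int|u|^2d\mu$ on $X$. Here $\mu$ is a Borel measure, possibly infinite, that vanishes on sets of zero capacity, and $u$ is taken quasi-continuous. We then say that $\Omega_j$ *$\gamma$-converges to $\mu$*. Let $X_\mu$ be the separable Hilbert space on which this limit is finite.

The next lemma is essentially contained in [4, 7]. We include a proof in the form we need.

**LEMMA 2.1.** *Let $\Omega_j$ $\gamma$-converge to $\mu$. There are a subsequence and symmetric Borel matrix fields $I=M_0\le M_1\le\cdots$ such that, for each $\lambda$, $f_\lambda^{\Omega_j}$ $\Gamma$-converges to the form with domain $X_\mu$ given by*

$$\Phi_\lambda(u)=\|\nabla u\|^2+\lambda\|\operatorname{div}u\|^2+\int M_\lambda u\cdot u\,d\mu .\tag{2.1}$$

*Proof.* Pass to a subsequence for which all the limits $\Phi_\lambda$ exist. They have domain $X_\mu$, because $f_0\le f_\lambda\le(1+n\lambda)f_0$. Put $e_\lambda(y,z):=\nabla y:\nabla z+\lambda\operatorname{div}y\operatorname{div}z$, and let $y_j^\lambda(u)$ be a recovery sequence for $u$.

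Let $z_j\in H_0^1(\Omega_j)^n$ converge weakly to $z$. Applying the liminf inequality to $y^\lambda_j(u)+tz_j$ and letting $t\to0^\pm$ gives

$$\int e_\lambda(y_j^\lambda(u),z_j)\to\Phi_\lambda(u,z).\tag{2.2}$$

Hence recovery sequences depend linearly on $u$, up to strongly null sequences.

Take a countable dense $\mathbb Q$-subspace $\mathcal C$ of $X_\mu$ which is the $n$th power of a space of scalar functions. Along a further subsequence, $e_\lambda(y^\lambda_j(u)-u,\,y^\lambda_j(u')-u')\,dx$ converges weakly* to a measure $\beta_\lambda(u,u')$ for all $u,u'\in\mathcal C$.

Let $\varphi\ge0$ be smooth. Using $z_j=\varphi y_j^0(u)$ in (2.2) shows that $\beta_0(u,u)=|u|^2\mu$. Using $z_j=\varphi\,(y_j^\lambda(u)-y_j^{\lambda'}(u))$ and the Cauchy–Schwarz inequality, with $\lambda'=\lambda+1$ and $\lambda'=0$, gives

$$\beta_\lambda(u,u)\le\beta_{\lambda+1}(u,u),\qquad \beta_\lambda(u,u)\le(1+n\lambda)|u|^2\mu .$$

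The measure $\mu$ is $\sigma$-finite on the set $Z$ where some member of $\mathcal C$ is nonzero. For $\mu$-a.e. $x\in Z$, the density of $\beta_\lambda(u,u')$ is $\mathbb Q$-bilinear and bounded by $(1+n\lambda)|u(x)||u'(x)|$. It therefore has the form $M_\lambda(x)u(x)\cdot u'(x)$. Put $M_\lambda:=I$ off $Z$. Then (2.1) holds on $\mathcal C$, and by continuity on $X_\mu$. □

### 2.2. Scales and densities

Let $\ell_k:=\delta^k$, and let $\mathcal Q_k$ be the standard grid of half-open cubes of side $\ell_k$. A cube $Q\in\mathcal Q_k$ has *level* $k$, center $x_Q$, and side $\ell_Q$. Its *children* are the cubes of $\mathcal Q_{k+1}$ inside it.

Fix smooth partitions of unity $\{\varphi_Q\}_{Q\in\mathcal Q_k}$, obtained from one function by translation and dilation, with $\operatorname{supp}\varphi_Q\subset B(x_Q,\ell_Q)$ and $\varphi_Q\ge c$ on $B(x_Q,0.9\ell_Q)$. Let $\rho_k$ be a standard radial mollifier at scale $\ell_k$. Let $\Lambda_k$ be the radial field supported in $B(0,\ell_k)$ with $\operatorname{div}\Lambda_k=\rho_{k+1}-\rho_k$.

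With $B_k(x):=B(x,60\ell_k)$, define

$$|v|_{k,x}:=\sup_{B_k(x)}|v|,\qquad [v]_{k,x}:=\ell_k\sup_{B_k(x)}|\nabla v|+\ell_k^{3/2}[\nabla v]_{C^{1/2}(B_k(x))},$$

$$\|v\|_{k,x}:=|v|_{k,x}+[v]_{k,x},\qquad \mathcal N_k(v)^2:=\ell_k^{-2}\int\|v\|_{k,x}^2\,dx .$$

Since $\|v\|\lesssim\ell_k\mathcal N_k(v)$ and $\|v\|_{\dot H^{1\pm1/4}}\lesssim\ell_k^{\mp1/4}\mathcal N_k(v)$, different levels are almost orthogonal:

$$\Big\|\nabla\sum_{k\ge m}v_k\Big\|^2+\ell_m^{-2}\Big\|\sum_{k\ge m}v_k\Big\|^2\lesssim\sum_{k\ge m}\mathcal N_k(v_k)^2.\tag{2.3}$$

The Sobolev embedding and Plancherel's theorem give

$$\sum_k\mathcal N_k(g*\Lambda_k)^2\lesssim\|g\|^2,\qquad\sum_k\mathcal N_k(y*\rho_{k+1}-y*\rho_k)^2\lesssim\|\nabla y\|^2.\tag{2.4}$$

Let $[x,x']$ denote the tangential vector measure on a segment, with divergence $\delta_x-\delta_{x'}$. For $Q\in\mathcal Q_k$ put $\sigma_Q:=\rho_k(\cdot-x_Q)$. If $g$ is supported in $B(x_Q,\ell_k)$, then $Y:=\rho_k*\int g(x)[x,x_Q]\,dx$ is supported in $B(x_Q,2\ell_k)$, and

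$$\operatorname{div}Y=g*\rho_k-\sigma_Q\int g,\qquad\|Y\|_{k,x}\lesssim\ell_k^{1-n}\|g\|_{L^1}.\tag{2.5}$$

Now fix an open set $\Omega\subseteq D$ and a compact set $S\subset\Omega$. Put $K:=\mathbb R^n\setminus\Omega$ and $K_N:=\{\operatorname{dist}(\cdot,K)\le\ell_N\}$. Starting from $\nu_N:=\kappa^{-1}\ell_N^{-2}1_{K_N}dx$, define, for decreasing $k$,

$$\theta_k(x):=\ell_k^{2-n}\int\Big(1+\frac{|x-x'|}{\ell_k}\Big)^{-n-2}d\nu_k(x'),\qquad\nu_{k-1}:=\frac{\nu_k}{1+\kappa\theta_k}.\tag{2.6}$$

This is a variant of Frostman's construction, and $\sum_k\theta_k$ plays the role of a Wolff potential [12].

Write $\theta_Q:=\theta_k(x_Q)$ for $Q\in\mathcal Q_k$, and $w_k:=d\nu_k/d\nu_N$. We take $N$ so large that $\operatorname{dist}(S,K)>100\ell_N$ and $\theta_N\le1$ within distance $2\ell_N$ of $S$. No constant below depends on $\Omega$, $S$, or $N$. Since $\nu_k(Q)\le C\theta_k\ell_k^{n-2}$ on $Q\in\mathcal Q_k$, we have

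$$\int\|v\|_{k,x}^2\,\theta_k^{-1}d\nu_k\lesssim\mathcal N_k(v)^2.\tag{2.7}$$

**LEMMA 2.2.** *Let $Q\in\mathcal Q_k$. The following assertions hold.*

(i) *$|\nabla\log\theta_k|\le C/\ell_k$, $\kappa\theta_k\le C\delta^{-2}$, and $\delta^4\theta_k\le\theta_{k+1}\le C\delta^{-n}\theta_k$. Moreover $\kappa\theta_N\ge c$ on $K$.*

(ii) *If $\kappa\theta_Q\le\delta^4$, then the children $P$ of $Q$ satisfy $\sum_P\theta_P\le C\delta^{2-n}\theta_Q$. If in addition $\theta_P\ge\delta^{1/4}\theta_Q$, then $\nu_k(B(x_P,\ell_k))\gtrsim\theta_Q\ell_k^{n-2}$.*

(iii) *$\sum_{i\ge k}\ell_i^{2-n}\nu_k(B(x,\ell_i))\lesssim1$ for every $x$.*

(iv) *For $s>0$ there are $r_s,c_s>0$ such that $\theta_Q\ge s$ implies $\nu_k(B(x_Q,r_s\ell_k))\ge c_s\ell_k^{n-2}$.*

*Proof.* By (2.6), $\nu_{k-1}(Q)\le C\kappa^{-1}\ell_k^{n-2}$. Summing over cubes gives $\kappa\theta_{k-1}\le C\delta^{-2}$. The bounds on $\theta_N$ and on $\nabla\log\theta_k$ follow from the definitions. Hence $\nu_k\le\nu_{k+1}\le C\delta^{-2}\nu_k$. The ratio of the kernels at levels $k+1$ and $k$ lies in $[\delta^4,\delta^{2-n}]$, and (i) follows.

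That ratio is at most $C\delta^4$ at distances exceeding $\ell_k$. Under the hypothesis of (ii), we also have $\nu_{k+1}\le2\nu_k$ on $B(x_Q,2\ell_k)$. Therefore

$$\theta_P\le C\delta^2\theta_Q+2\ell_{k+1}^{2-n}\int_{B(x_P,\ell_k)}\big(1+|x_P-x'|/\ell_{k+1}\big)^{-n-2}d\nu_k(x'),$$

which gives both parts of (ii).

By (i), the product $\Pi_i:=\prod_{k<i'\le i}(1+\kappa\theta_{i'})$ varies by a bounded factor on $B(x,\ell_i)$. For $k<i\le N$, the $i$th term in (iii) is thus at most

$$C\theta_i(x)/\Pi_i(x)=C\kappa^{-1}\big(\Pi_{i-1}(x)^{-1}-\Pi_i(x)^{-1}\big).$$

These terms telescope. The term $i=k$ is bounded by (i), and the terms $i>N$ are summable because $\nu_k\le\nu_N$.

Finally, by (i) the mass outside $B(x_Q,r\ell_k)$ contributes $\lesssim r^{-2}$ to $\theta_Q$. This proves (iv). □

Let $\mathcal B$ be the family of cubes of levels $1,\dots,N$ such that $|x_Q|\le5$, $\theta_Q\le\delta^{-6}$, and either $\theta_Q\ge\delta^6$ or $Q\in\mathcal Q_1$. These are the cubes at which the obstacle passes between thin and thick.

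If $\theta_Q\le\delta^{-6}$, let $G_Q$ be $Q$ with all subcubes $P$ of level at most $N$ satisfying $\theta_P>\delta^{-6}$ removed. Let $a_Q(y)$ be the mean of $|y|$ over $B(x_Q,\ell_Q)$.

**LEMMA 2.3.** *We have $|Q\setminus G_Q|\le\frac12\delta^6\theta_Q|Q|$, and for measurable $\phi\ge0$,*

$$\sum_{Q\in\mathcal B}|Q|\inf_Q\phi\lesssim\int\phi .\tag{2.8}$$

*If $y\in\mathcal D(\Omega)$ is supported in $S$ and $y_k:=y*\rho_k$, then*

$$\int|y_m|^2d\nu_m+\sum_{k=m}^N\int\theta_k|y_k|^2d\nu_k\lesssim\sum_{k\ge m}\mathcal N_k(y_{k+1}-y_k)^2,\tag{2.9}$$

$$\sum_{Q\in\mathcal B}\ell_Q^{n-2}a_Q(y)^2\lesssim\|\nabla y\|^2,\qquad\sum_{Q\in\mathcal Q_k,\ \theta_Q\ge s}\ell_k^{n-2}a_Q(y)^2\le C_s\|\nabla y\|^2.\tag{2.10}$$

*Proof.* Descend from $Q$, stopping at cubes with $\theta_P>\delta^{-6}$. By Lemma 2.2(ii), the sum of $\theta_P|P|$ decreases by a factor $C\delta^2\le\delta$ in each generation. This gives the bound on $|Q\setminus G_Q|$. It also shows that the cubes of $\mathcal B$ met before stopping have total volume $\lesssim|Q|$.

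Restart at the maximal cubes of $\mathcal B$ inside the stopping cubes, whose total volume is at most $|Q|/2$. Iterating, we get $\sum_{P\in\mathcal B,P\subseteq Q}|P|\lesssim|Q|$. Applied to the maximal cubes of $\mathcal B$ inside each set $\{\phi>t\}$, this yields (2.8).

On $K_N$ we have $y_N=0$. Summation by parts gives, there,

$$w_m|y_m|^2+\sum_{k>m}(w_k-w_{k-1})|y_k|^2=\sum_{m\le k<N}w_k\big(|y_k|^2-|y_{k+1}|^2\big)\le2\sum_{m\le k<N}w_k|y_k||y_{k+1}-y_k|.$$

Here $w_k-w_{k-1}=\kappa\theta_kw_{k-1}\gtrsim\theta_kw_k$ and $\theta_m\lesssim1$. Apply the Cauchy–Schwarz inequality with weights $\theta_k^{\pm1}$, integrate against $\nu_N$, and use (2.7). This proves (2.9).

If $\theta_Q\ge s$, Lemma 2.2(iv) and Poincaré's inequality give

$$\ell_k^{n-2}a_Q(y)^2\le C_s\int_{B(x_Q,r_s\ell_k)}\theta_k|y_k|^2d\nu_k+C_s|Q|\inf_Q(\mathcal M\nabla y)^2,$$

where $\mathcal M$ is the Hardy–Littlewood maximal operator. Summing, and using (2.4), (2.8), and (2.9), proves (2.10). The cubes of level 1 are covered by $\|y\|\le C\|\nabla y\|$. □

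### 2.3. Solenoidal corrections

The next lemma damps a field on a sparse family of small cubes while hardly increasing it elsewhere.

**LEMMA 2.4.** *There is $C_0=C_0(n)\ge1$ such that the following holds for small $\delta$. Let $\mathcal H\subset\mathcal Q_{k+1}$ have at most $\delta^{5/3-n}$ members in each $Q\in\mathcal Q_k$. Let $t_Q\in[0,1]$ for $Q\in\mathcal Q_k$. Let $s_P\ge0$ for $P\in\mathcal Q_{k+1}$, with $s_P=0$ off $\mathcal H$ and $\sum_{P\subset Q}s_P\le\delta^{1/2}$.*

*Then for every compactly supported $v\in C^{1,1/2}$ there is a compactly supported solenoidal $z\in C^{1,1/2}$ with the properties below. In them, $x\in P\subset Q$, and $\bar t$, $\bar s$ are the maximum of the $t_{Q'}$ and the sum of the $s_{P'}$ over the cubes meeting $B_k(x)$.*

(i) *If $|v|_{k,x}\le b$ and $[v]_{k,x}\le C_0b$, then $[v-z]_{k+1,x}\le C_0b/4$ and*

$$|v-z|_{k+1,x}\le\big(1-c(t_Q+s_P)1_{\mathcal H}(P)+C\delta^{1/(2n)}\bar t+C\delta^{n-3/2}\bar s\big)b .$$

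(ii) *Suppose that $P\in\mathcal H$, $\bar s=0$, $t_{Q'}=1$ for all $Q'$ meeting $B_k(x)$, and $\operatorname{div}v=0$ on $B_k(x)$. Then $v-z=0$ on $B_{k+1}(x)$.*

(iii) *$\|z\|_{k+1,x}\lesssim(\bar t+\bar s)\|v\|_{k,x'}$ for all $x'\in B(x,20\ell_k)$. The left side is zero unless some member of $\mathcal H$ has its center in $B(x,15\ell_k)$.*

*Proof.* Rescale so that $k=0$, and write $\langle\xi\rangle:=(1+|\xi|^2)^{1/2}$. Fix a small $c_1=c_1(n)$ and a smooth $\chi:\mathbb R\to[0,1]$ that vanishes below $c_1/2$ and equals 1 above $c_1$.

*Step 1: a cutoff with bounded divergence.* Let $\pi_i$ delete the $i$th coordinate, and put

$$\chi_{Q,i}(x):=\chi\Big(\sum_{P\in\mathcal H,\,|x_P-x_Q|\le7}\langle\pi_i(x-x_P)/\delta\rangle^{1-n}\Big),\qquad A:=\sum_Qt_Q\varphi_Q\operatorname{diag}(\chi_{Q,i}).$$

The derivatives of $\chi_{Q,i}$ of order $r\le2$ are at most $C\delta^{-r}$. By Chebyshev's inequality, its support meets $B(x_Q,3)$ in measure at most $C\delta^{2/3}\log(1/\delta)\le\delta^{1/2}$. If $x\in P\in\mathcal H$, then $A=(\sum t_{Q'}\varphi_{Q'})I$ on $B_1(x)$. Since $\chi_{Q,i}$ does not depend on $x_i$,

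$$\operatorname{div}(Av)=\sum_{Q,i}t_Q\chi_{Q,i}\,\partial_i(\varphi_Qv_i).$$

*Step 2: removing this divergence.* For each pair with $|x_Q-x_{Q'}|<2$, choose one of the two cubes, say $Q''$. Let $\sigma_{QQ'}=\sigma_{Q'Q}$ be $\varphi_{Q''}(1-\chi_{Q'',1})$, normalized to have integral 1. Set

$$g_Q:=\varphi_Q\operatorname{div}(Av)+\sum_{Q'}\sigma_{QQ'}\int Av\cdot(\varphi_{Q'}\nabla\varphi_Q-\varphi_Q\nabla\varphi_{Q'}).$$

Then $\int g_Q=0$, $\sum_Qg_Q=\operatorname{div}(Av)$, and $g_Q$ is supported in $B_Q:=B(x_Q,3)$. Let $L_Q$ be the norm of $v$ in $C^{1,1/2}(B(x_Q,1))$, multiplied by the largest $t_{Q'}$ with $|x_Q-x_{Q'}|<2$. By Step 1,

$$\|g_Q\|_\infty+\delta^{1/2}[g_Q]_{C^{1/2}}+\delta^{-1/2}\|g_Q\|_{L^1}\le CL_Q .$$

Consider the set

$$\Gamma_Q:=\Big\{x:\sum_{P\in\mathcal H,\,|x_P-x_Q|\le5}\langle(x-x_P)/\delta\rangle^{1-n}\le c_1\Big\}.$$

Let $x\in\Gamma_Q\cap B_Q$. The points $\xi\in B_Q$ for which the segment from $x$ to $\xi$ meets some $B(x_P,62\delta)$, $P\in\mathcal H$, have measure at most $Cc_1\le|B_Q|/4$.

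If $\operatorname{supp}g_Q\subset\Gamma_Q$, let $E(x,x')$ be the set of $\xi\in B_Q$ for which the segments from both $x$ and $x'$ avoid these balls. Otherwise put $E(x,x'):=B_Q$. We average over segments, in the manner of Bogovskii [2]:

$$z_Q^0:=\frac1{\int g_Q^+}\iint\frac{g_Q^+(x)g_Q^-(x')}{|E(x,x')|}\int_{E(x,x')}\big([x,\xi]+[\xi,x']\big)\,d\xi\,dx\,dx',$$

with $z_Q^0:=0$ if $g_Q=0$. Then $\operatorname{div}z_Q^0=g_Q$ and

$$|z_Q^0|\le C\,|g_Q|*|\cdot|^{1-n}\le C\|g_Q\|_\infty^{1-1/n}\|g_Q\|_{L^1}^{1/n}\le C\delta^{1/(2n)}L_Q .$$

Let $\Lambda'$ be the radial field supported in $B(0,\delta)$ with divergence $\delta_0-\rho_1$. Put $z_Q:=z^0_Q*\rho_1+g_Q*\Lambda'$. This field is supported in $B(x_Q,4)$ and has divergence $g_Q$. The Schauder estimate at scale $\delta$ gives $\|z_Q\|_{1,x}\le C\delta^{1/(2n)}L_Q$. If $\operatorname{supp}g_Q\subset\Gamma_Q$, then $z_Q$ vanishes on every $B(x_P,61\delta)$ with $P\in\mathcal H$.

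*Step 3: a positive solenoidal kernel.* For a smooth radial function $p(r)$, $r=|\xi|$, the columns of

$$T(\xi):=\big((n-1)p+rp'\big)I-p'\,\xi\otimes\xi/r$$

are solenoidal. Its eigenvalues are $(n-1)p$ and $(n-1)p+rp'$. Take $p=\langle r\rangle^{3/2-n}$, cut off smoothly between $r=1/(2\delta)$ and $r=1/\delta$. Then $\frac12pI\le T\le2pI$ for $r\le1/(2\delta)$, and $|T|\le C\langle r\rangle^{3/2-n}$ everywhere. Define the solenoidal field

$$z:=Av-\sum_Qz_Q+\sum_Ps_P\,T\big((\cdot-x_P)/\delta\big)v(x_P).$$

*Step 4: verification.* Property (iii) follows from the construction.

In case (ii), let $Q'$ be a cube with $|x_{Q'}-x|\le5$. Near each point of $\operatorname{supp}\varphi_{Q'}\setminus\Gamma_{Q'}$, all the relevant $\chi_{Q'',i}$ equal 1. Thus $A=I$ and $\operatorname{div}(Av)=0$ there. The densities $\sigma_{Q'Q''}$ are also supported in $\Gamma_{Q'}$. Hence $\operatorname{supp}g_{Q'}\subset\Gamma_{Q'}$, and $z=v$ on $B_1(x)$.

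In case (i), differentiation gives $[v-z]_{1,x}\le C_2b+C(C_0)\delta^{1/(2n)}b$, with $C_2$ independent of $C_0$. Take $C_0:=8\max(C_2,1)$ and $\delta$ small.

For the remaining bound, fix $x'\in B_1(x)$. The terms of the last sum in $z$ with $|x'-x_{P'}|>1/(8C_0)$ contribute at most $C\delta^{n-3/2}\bar sb$. Over the other terms, let $\beta$ be the sum of $s_{P'}\,p(|x'-x_{P'}|/\delta)$. Replacing $v(x_{P'})$ by $v(x')$ in these terms costs at most $\beta b/4$.

After this replacement, the matrix multiplying $v(x')$ in $v-z$ is symmetric, with eigenvalues in $[-2\beta,\ 1-\lambda_{\min}(A)-\beta/2]$. Since $\beta\le C\delta^{1/2}$, its norm is at most $1-\lambda_{\min}(A)/2-\beta/2$. If $P\in\mathcal H$, then $\lambda_{\min}(A)\ge ct_Q$ and $\beta\ge cs_P$. Adding the bounds for the $z_{Q'}$ proves (i). □

Call a function *$k$-admissible* if it vanishes on $B_k(x)$ whenever $\theta_k(x)>\delta^{-20}$.

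**PROPOSITION 2.5.** *Let $0\le m<N$, let $d_m,\dots,d_N$ be smooth compactly supported fields, and put $W_k:=d_m+\dots+d_k$. Suppose that $d_k$ and $\operatorname{div}W_k$ are $k$-admissible for each $k$. Then there is $v\in C_c^1(\Omega;\mathbb R^n)$ with $\operatorname{div}v=\operatorname{div}W_N$ and*

$$\|\nabla(v-d_m)\|^2+\ell_m^{-2}\|v-d_m\|^2\lesssim\int\|d_m\|_{m,x}^2\,d\nu_m+\sum_{k>m}\mathcal N_k(d_k)^2.\tag{2.11}$$

*Proof.* Put $\alpha:=1/(16n)$, $\Theta:=\delta^{-n/\alpha}$, $\Theta':=\delta^{-5}\Theta$, and

$$t(\theta):=\min\{\delta^n\theta,\ \delta^n\theta^\alpha,\ 1\},\qquad\omega(\theta):=\delta^{1/(2n)}t(\theta)+\delta^{n-1/2}\min\{1,\theta\}.$$

We require $\kappa\Theta'\le\delta^5$.

*The construction.* At level $k$, let $\mathcal H$ consist of the children $P$ of cubes $Q$ with $\theta_Q\le\Theta'/\delta$ for which $\theta_P\ge\delta^{1/4}\theta_Q$. Put $t_Q:=t(\theta_Q)$. Put $s_P:=\delta^{n-1}\theta_P/(1+\theta_Q)$ if $P\in\mathcal H$ and $\theta_Q<\Theta$, and $s_P:=0$ otherwise.

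By Lemma 2.2(ii), these data satisfy the hypotheses of Lemma 2.4, and

$$\bar t\le Ct(\theta_Q),\qquad \bar s\le C\delta\min\{1,\theta_Q\}.$$

Define $v_m:=d_m$ and $v_{k+1}:=v_k-z_k+d_{k+1}$, where $z_k$ is the field that Lemma 2.4 associates with $v_k$. Then $\operatorname{div}v_k=\operatorname{div}W_k$.

*A pointwise majorant.* Fix $x$, and let $\vartheta_k:=\theta_Q$ for the cube $Q\in\mathcal Q_k$ containing $x$. Note that $\vartheta_{k+1}\le\delta^{-4}\vartheta_k$. Call $k$ *live* if $\vartheta_k\le\Theta'$. For live $k$ put

$$\gamma_k:=c\big(t(\vartheta_k)+\delta^{n-3/4}\min\{1,\vartheta_{k+1}\}\big)\quad\text{if }\vartheta_{k+1}\ge\delta^{1/4}\vartheta_k,$$

and $\gamma_k:=0$ otherwise. For suitable $c$ and $C$, we have $\gamma_k\le1/4$, and the factor in Lemma 2.4(i) is at most $q_k:=1-\gamma_k+C\omega(\vartheta_k)$.

Define $b_k(x):=0$ if $k$ is not live. At live indices put $b_m:=\|d_m\|_{m,x}$ and $b_{k+1}:=q_kb_k+\|d_{k+1}\|_{k+1,x}$, omitting the first term if $k$ is not live. We claim that

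$$|v_k|_{k,x}\le b_k(x),\qquad[v_k]_{k,x}\le C_0b_k(x).$$

This follows by induction from Lemma 2.4(i) and admissibility, except when $k$ is live and $k+1$ is not. In that case the cube of level $k+1$ containing $x$ belongs to $\mathcal H$, and $\vartheta_k>\Theta/\delta$. So all cubes of level $k$ meeting $B_k(x)$ have $\theta_{Q'}>\Theta$, and Lemma 2.4(ii) applies. The claim follows.

For $x\in K$ the index $N$ is not live. Thus $v:=v_N$ has compact support in $\Omega$.

*Decay of the majorant.* We show that, on any interval of live indices,

$$\prod_{j\le i<k}q_i\le C\exp\Big(-\sum_{j\le i<k}\omega(\vartheta_i)\Big).\tag{2.12}$$

If $\theta'\le\delta^{-4}\theta$, then $t(\theta')\le\delta^{-4\alpha}\big(t(\theta)+\delta^n\min\{1,\theta'\}\big)$. Hence $\gamma_i\ne0$ implies

$$\omega(\vartheta_{i+1})\le C\delta^{1/(4n)}\gamma_i .$$

Split the interval into runs, starting a new run at $i+1$ whenever $\gamma_i\neq0$. Within a run, $\vartheta_i$ decreases by a factor at least $\delta^{1/4}$ at each step. At most $C$ of its terms exceed 1, because $\Theta'$ is a fixed power of $\delta$. Also $\omega$ is nondecreasing, and linear on $[0,1]$. So the sum of $\omega(\vartheta_i)$ over a run is at most $C$ times its first term. Therefore

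$$\sum\omega(\vartheta_i)\le C+C\delta^{1/(4n)}\sum\gamma_i,$$

and (2.12) follows for small $\delta$. This fixes $\delta$.

*The energy.* At live indices $\omega(\vartheta_i)\ge2c'\vartheta_i$, with $c'=c'(\delta)>0$. On an interval of live indices we also have $w_k/w_j\le C\exp(C\kappa\sum_{j\le i<k}\vartheta_i)$. Take $\kappa$ so small that $C\kappa\le c'$, and put $\beta_k:=w_k^{1/2}\|d_k\|_{k,x}$.

On each maximal live interval, (2.12) gives $w_k^{1/2}b_k\le CY_k$, where $Y_k=\beta_k$ at the first index and

$$Y_{k+1}=e^{-c'\vartheta_k}Y_k+\beta_{k+1}.$$

Sum the inequalities $Y_{k+1}^2\le e^{-2c'\vartheta_k}Y_k^2+2\beta_{k+1}Y_{k+1}$. Since $\vartheta_k\le\Theta'$, we obtain

$$\sum_k\vartheta_kY_k^2\lesssim\beta_m^2+\sum_{k>m}\beta_kY_k,\qquad\text{and hence}\qquad\sum_k\vartheta_kY_k^2\lesssim\beta_m^2+\sum_{k>m}\beta_k^2/\vartheta_k .$$

Integrating against $\nu_N$ and using (2.7), we find that $\sum_k\int\theta_kb_k^2\,d\nu_k$ is bounded by the right side of (2.11).

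By Lemmas 2.4(iii) and 2.2(ii),

$$\ell_k^{n-2}\|z_k\|_{k+1,x}^2\lesssim\int_{B(x,16\ell_k)}\theta_kb_k^2\,d\nu_k .$$

Thus $\mathcal N_{k+1}(z_k)^2\lesssim\int\theta_kb_k^2\,d\nu_k$, and (2.3) gives (2.11). □

### 2.4. Flows on the transition cubes

Join two cubes of $\mathcal B$ by an edge if their levels differ by at most one and the supports of their functions $\varphi_Q$ meet. A *flow* is an antisymmetric function $J$ on the edges. Put

$$(\partial J)_Q:=\sum_{Q'}J_{QQ'},\qquad J_Q^*:=\sum_{Q'}|J_{QQ'}|,\qquad\|J\|^2:=\sum_{Q\in\mathcal B}\ell_Q^{-n}(J_Q^*)^2 .$$

Let $\zeta_0:=0$, and for $k\ge1$ let $\zeta_k$ be the sum of the $\varphi_Q$ with $Q\in\mathcal Q_k$ and $\theta_Q\le1$. Then $\zeta_N=1$ near $S$.

Let $y\in\mathcal D(\Omega)$ be supported in $S$, and put $g:=\operatorname{div}y$. For $Q,Q'\in\mathcal Q_k$ and $P\in\mathcal Q_{k+1}$ define

$$F_{QQ'}:=\int(\zeta_k-\zeta_{k-1})\,y\cdot(\varphi_Q\nabla\varphi_{Q'}-\varphi_{Q'}\nabla\varphi_Q),\qquad F_{PQ}=-F_{QP}:=\int\varphi_Q\varphi_P\,y\cdot\nabla\zeta_k .$$

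By Lemma 2.2(i), these numbers vanish unless both cubes belong to $\mathcal B$. So $F=F(y)$ is a flow. Integration by parts and a direct estimate give

$$(\partial F)_Q=\int\varphi_Q(\zeta_k-\zeta_{k-1})g,\qquad F_Q^*\lesssim\ell_Q^{n-1}a_Q(y).\tag{2.13}$$

**LEMMA 2.6.** *If $J$ is a flow with $\partial J=\partial F(y)$, then there is $z\in C_c^1(\Omega;\mathbb R^n)$ with $\operatorname{div}z=g*\rho_N$ and $\|\nabla z\|\lesssim\|J\|+\|g\|$.*

*Proof.* For each edge choose a field $z_{QQ'}=-z_{Q'Q}$ with divergence $\sigma_Q-\sigma_{Q'}$. We take the mollified segment between the centers, plus a translate of $\pm\Lambda_{k-1}$ if the levels are $k-1$ and $k$. For $Q\in\mathcal Q_k$, let $Y_Q$ be the field (2.5) associated with $\varphi_Q(\zeta_k-\zeta_{k-1})g$.

Put $d_0:=0$ and

$$d_k:=(\zeta_{k-1}g)*\Lambda_{k-1}+\sum_{Q\in\mathcal Q_k}Y_Q+\sum J_{QQ'}z_{QQ'},$$

where the last sum runs once over each edge whose larger level is $k$. By (2.13), the divergences telescope:

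$$\operatorname{div}W_k=(\zeta_kg)*\rho_k-\sum_{Q\in\mathcal Q_k}\sigma_Q\sum_{P\in\mathcal Q_{k+1}}J_{QP}.$$

In particular $\operatorname{div}W_N=g*\rho_N$. By Lemma 2.2(i), $d_k$ and $\operatorname{div}W_k$ are $k$-admissible.

The edge terms contribute $\lesssim\|J\|^2$ to $\sum_k\mathcal N_k(d_k)^2$. Away from the cubes of $\mathcal B\cap\mathcal Q_{k-1}$, the first term of $d_k$ equals $0$ or $g*\Lambda_{k-1}$, and (2.4) applies. Near such a cube $Q$, its norm $\|\cdot\|_{k,x}$ is $\lesssim\ell_Q\inf_Q\mathcal Mg$. The same bound holds for $Y_Q$, which vanishes unless $Q\in\mathcal B$. By (2.8), these terms contribute $\lesssim\|g\|^2$. Now apply Proposition 2.5 with $m=0$. □

### 2.5. Cutting spheres

The restriction $n\le3$ is used essentially here. We show that each cube of $\mathcal B$ either can be separated from the rest of the graph at small cost, or is shielded by the obstacle.

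Fix an integer $i_1\ge1$. Let $P\in\mathcal B$ and $t=\delta^{-i}\ell_P$. Call a radius $r\in[t,2t]$ *blocked* if there is $Q\in\mathcal B$ with

$$\delta^{3i}\ell_P\le\ell_Q\le t,\qquad\big||x_Q-x_P|-r\big|\le2\ell_Q/\delta .\tag{2.14}$$

Let $\iota(P)$ be the least $i\ge i_1$ for which either $t\ge\delta$ or the blocked radii have measure at most $t/2$.

Let $h$ solve $-\Delta h=1$ in $\mathbb R^n\setminus K_N$, with $h=0$ on $K_N$. Since $K_N$ is a union of balls of equal radius, $h$ is continuous. Also $0\le h\le C$.

A flow is *acyclic* if it is not positive along any directed cycle.

**LEMMA 2.7.** *There are numbers $A_i<\infty$ and $\eta_i\to0$, depending only on $n$, $i_1$, and $i$, such that the following assertions hold.*

(i) *If $J$ is acyclic and $\partial J=\partial F(y)$, then*

$$\sum_{\iota(P)\le i}\ell_P^{-n}(J_P^*)^2\lesssim\delta^{2i_1}\|J\|^2+A_i^2\|\operatorname{div}y\|^2.$$

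(ii) *If $\iota(P)>i$, then $h\le\eta_i$ on $B(x_P,\ell_P)$.*

*Proof.* (i) An acyclic flow is a sum, without cancellation, of flows along simple paths from sources to sinks. A path through $P$ either starts in a given vertex set $\mathcal V\ni P$ or enters it. Hence

$$J_P^*\le2\sum_{Q\in\mathcal V}|(\partial J)_Q|+2\sum_{Q\in\mathcal V,\ Q'\notin\mathcal V}|J_{QQ'}|.\tag{2.15}$$

Let $\iota:=\iota(P)$ and $t:=\delta^{-\iota}\ell_P$. If $t\ge\delta$, take $\mathcal V=\mathcal B$, so that the second sum vanishes. Otherwise take

$$\mathcal V=\{Q\in\mathcal B:\ell_Q\le t,\ |x_Q-x_P|<r\}$$

for an unblocked radius $r$.

By (2.13) and (2.8), the first sum in (2.15) is $\lesssim\int_{B(x_P,Ct/\delta)}\mathcal Mg$. By (2.8) again, its total contribution is at most $A_i^2\|g\|^2$, for a suitable $A_i$.

Consider the second sum. No cube of $\mathcal V$ has side $t$, since such a cube would block every radius. So every edge leaving $\mathcal V$ crosses the sphere of radius $r$. Its endpoint $Q\in\mathcal V$ satisfies the second condition in (2.14), and hence $\ell_Q<\delta^{3\iota}\ell_P$.

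Averaging over the unblocked radii, we can choose $r$ so that the second sum is

$$\lesssim t^{-1}{\sum_Q}'\ell_QJ_Q^*,$$

where $\sum'$ runs over $Q\in\mathcal B$ with $|x_Q-x_P|<2t$ and $\ell_Q<\delta^{3\iota}\ell_P$. By (2.8), $\sum'\ell_Q^n\lesssim t^n$. The square of the second sum, multiplied by $\ell_P^{-n}$, is therefore

$$\lesssim\delta^{-\iota(n-2)}{\sum_Q}'(\ell_Q/\ell_P)^2\,\ell_Q^{-n}(J_Q^*)^2 .$$

For fixed $Q$ and $\iota$, at most $C\delta^{-\iota n}$ cubes $P$ occur at each level. Summing over the levels gives the coefficient $C\delta^{\iota(8-2n)}\le C\delta^{2\iota}$. Summing over $\iota\ge i_1$ proves (i).

(ii) We use a barrier iteration of Wiener–Maz'ya type [18]. Let $i_1\le l\le i$ and $t:=\delta^{-l}\ell_P$. Then $t\le\delta^{2+i-l}$, and the blocked radii have measure greater than $t/2$.

For each blocked $r$ choose, measurably, a cube $Q\in\mathcal Q_k$ satisfying (2.14). Its level is at least 2, so $\theta_Q\ge\delta^6$. Let $\pi_r$ be the normalized restriction of $\nu_k$ to the ball given by Lemma 2.2(iv) with $s=\delta^6$. There is a fixed integer $p$ such that all these probability measures are supported in $K_N\cap B(x_P,\delta^{-p}t/2)$.

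Let $B^*:=B(x_P,\delta^{-p}t)$. By Lemma 2.2(iii) and (iv), the Green potential of $\pi_r$ in $B^*$ is, at a point $x$,

$$\lesssim\frac{t^{3-n}}{\ell_Q+|x-x_Q|}\lesssim\frac{t^{3-n}}{\delta^{4l}t+\big||x-x_P|-r\big|}.$$

For $n=2$ we have bounded a logarithm by its argument.

Integrate over the blocked radii. The resulting potential is $\lesssim l\,t^{3-n}$ on $B^*$ and $\gtrsim t^{3-n}$ on $B(x_P,t)$. A multiple $U$ of it therefore satisfies $0\le U\le1$, vanishes on $\partial B^*$, is harmonic off $K_N$, and is at least $c'/l$ on $B(x_P,t)$. Here $c'>0$, like $C'$ below, depends only on $n$.

By the maximum principle, $h\le(1-U)\sup_{B^*}h+C't^2$ in $B^*$. Writing $H_l$ for the supremum of $h$ over $B(x_P,\delta^{-l}\ell_P)$, we obtain

$$H_l\le(1-c'/l)H_{l+p}+C'\delta^{2(i-l)} .$$

Iterate over $l=i_1,i_1+p,\dots$ up to $i/2$. Since $\sum1/l$ diverges, the resulting bound for $H_{i_1}$ tends to zero as $i\to\infty$. □

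## 3. Closures and limits of the supremum function

We begin with the uniform form of the closure condition. Recall that $n\in\{2,3\}$ and that $D$ is bounded.

**THEOREM 3.1.** *For every $\eta>0$ there is $\tau>0$, depending only on $\eta$ and $\operatorname{diam}D$, with the following property. Let $\Omega\subseteq D$ be any open set, and let $y\in\mathcal D(\Omega)$ satisfy $\|\nabla y\|\le1$ and $\|\operatorname{div}y\|\le\tau$. Then there is $v\in\mathcal D(\Omega)$ with*

$$\operatorname{div}v=0,\qquad\|\nabla v\|\le\|\nabla y\|+\eta,\qquad\|v-y\|\le\eta .\tag{3.1}$$

*Proof.* It suffices to obtain (3.1) with errors $\lesssim\eta$, for $\eta<1$.

Choose $i_1$ with $\delta^{i_1}\le\eta$. Given $i_s$, put $T_s:=(1+A_{i_s})/\eta$, and choose $i_{s+1}>i_s$ with $\eta_{i_{s+1}}\le\eta^2e^{-T_s}$. Let $s_0:=\lceil\eta^{-2}\rceil$ and $\tau:=\min_{s\le s_0}1/T_s$. These choices do not depend on $\Omega$.

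Apply section 2 with $S=\operatorname{supp}y$ and with $N$ so large that also $\ell_N\le\eta$. By (2.10), there is $s\le s_0$ such that

$$\sum_{i_s<\iota(Q)\le i_{s+1}}\ell_Q^{n-2}a_Q(y)^2\lesssim\eta^2.\tag{3.2}$$

Let $\xi$ be a smooth function of $h$, with values in $[0,1]$, such that

$$\xi=0\ \text{ where }h\le\eta^2e^{-T_s},\qquad\xi=1\ \text{ where }h\ge\eta^2,\qquad|\nabla\xi|\le\frac{2|\nabla h|}{T_sh}.$$

Picone's inequality for $\sqrt h$ reads

$$\int|y|^2\Big(\frac{|\nabla h|^2}{4h^2}+\frac1{2h}\Big)\le\|\nabla y\|^2\le1 .$$

So $y':=\xi y$ satisfies

$$\|y'-y\|\le2\eta,\qquad\|\nabla y'\|\le\|\nabla y\|+4/T_s,\qquad\|\operatorname{div}y'\|\le5/T_s .\tag{3.3}$$

Subtract positive cycles from $F(y')$ until none remains. This gives an acyclic flow $J$ with $\partial J=\partial F(y')$ and $|J|\le|F(y')|$ on every edge. By (2.13) and (2.10), $\|J\|\lesssim1$. We improve this bound by splitting the cubes into three classes.

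- The cubes with $\iota\le i_s$ contribute $\lesssim\delta^{2i_1}+A_{i_s}^2T_s^{-2}\lesssim\eta^2$ to $\|J\|^2$, by Lemma 2.7(i).
- The cubes with $i_s<\iota\le i_{s+1}$ contribute $\lesssim\eta^2$, by (2.13) and (3.2).
- The cubes with $\iota>i_{s+1}$ contribute nothing, since $y'=0$ on $B(x_Q,\ell_Q)$ by Lemma 2.7(ii).

Thus $\|J\|\lesssim\eta$. Lemma 2.6 gives $z\in C_c^1(\Omega;\mathbb R^n)$ with $\operatorname{div}z=\operatorname{div}(y'*\rho_N)$ and $\|\nabla z\|\lesssim\eta$.

The field $y'*\rho_N-z$ is solenoidal and compactly supported in $\Omega$. By (3.3) and Poincaré's inequality, it satisfies the required estimates. A final mollification makes it smooth. □

**THEOREM 3.2.** *Let $n\in\{2,3\}$, and let $\Omega_j$ be arbitrary open subsets of a bounded open set $D\subset\mathbb R^n$. Pass to a subsequence that $\gamma$-converges to a measure $\mu$. Then there are a further subsequence and a symmetric Borel matrix field $M$ with*

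$$I\le M\le C_nI,$$

*where $C_n$ depends only on $n$, such that (1.3) holds. Both sides of (1.3) equal the functional $\Psi$ of (1.4), whose domain is $\{u\in X_\mu:\operatorname{div}u=0\}$.*

*Proof.* Take the subsequence of Lemma 2.1 and put $\Phi:=\sup_\lambda\Phi_\lambda$.

*Step 1: $\psi^{\Omega_j}$ $\Gamma$-converges to $\Phi$.* The liminf inequality follows from $\psi^{\Omega_j}\ge f_\lambda^{\Omega_j}$.

For the limsup inequality we may assume, by homogeneity, that $\Phi(u)<1$. A recovery sequence $y_j$ for $\Phi_\lambda(u)$ satisfies

$$\limsup\|\nabla y_j\|^2\le\Phi(u),\qquad\limsup\|\operatorname{div}y_j\|^2\le1/\lambda .$$

Given $\eta$, choose $\lambda>\tau^{-2}$. Theorem 3.1 yields solenoidal fields $v_j\in\mathcal D(\Omega_j)$ with

$$\limsup\|\nabla v_j\|\le\Phi(u)^{1/2}+\eta,\qquad\limsup\|v_j-u\|\le\eta .$$

Letting $\eta\to0$ diagonally proves (1.3).

*Step 2: $M_\lambda\le C_nI$.* Fix $u\in X_\mu$ and put $e^2:=\int|u|^2d\mu$. Let $y=y_j\in\mathcal D(\Omega_j)$ be a recovery sequence for $\Phi_0(u)$, so that $\|\nabla(y_j-u)\|\to e$.

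Apply section 2 to $\Omega_j$, with $S=\operatorname{supp}y_j$ and $N\ge j$. Pass to a subsequence such that, for each cube $Q$, the truth values of $\theta_Q\le1$ and of $Q\in\mathcal B$ are eventually constant. Below, $o(1)$ denotes a quantity whose upper limit as $j\to\infty$ tends to zero as $m\to\infty$.

The second inequality in (2.10) gives $\int_{\{\theta_m\ge s\}}|u|^2=o(1)$ for every $s>0$. Since $\nabla u=0$ a.e. on $\{u=0\}$ and $\theta_m\lesssim1$, it follows that

$$\int\theta_m|\nabla u|^2=o(1).\tag{3.4}$$

The first inequality in (2.10) and Fatou's lemma give $\sum_{Q\in\mathcal B\cap\mathcal Q_m}\ell_m^{n-2}a_Q(u)^2=o(1)$. Together with (3.4) and Poincaré's inequality, this shows that

$$\|\nabla(\zeta_mu-u)\|=o(1).\tag{3.5}$$

We now move the divergence of $\zeta_my$ off the thick part of the obstacle. Put

$$g:=\operatorname{div}(\zeta_my),\qquad g':=\sum_{Q\in\mathcal Q_m}\frac{1_{G_Q}}{|G_Q|}\int_Qg .$$

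Only cubes with $\theta_Q\le C$ occur in this sum. By (3.5), $\|g-\operatorname{div}u\|\lesssim e+o(1)$. For fixed $m$, the means of $g$ on cubes converge to those of $\operatorname{div}(\zeta_mu)$. Hence (3.4), (3.5), and the bound on $|Q\setminus G_Q|$ give

$$\|g'-\operatorname{div}u\|=o(1).$$

The function $g'-g$ has mean zero on each $Q\in\mathcal Q_m$. By (2.5), $(g'-g)*\rho_m=\operatorname{div}Y$ for a field $Y$ with $\mathcal N_m(Y)\lesssim e+o(1)$. Set

$$d_m:=(\zeta_my)*\rho_m+Y,\qquad d_{k+1}:=g'*\Lambda_k\quad(m\le k<N).$$

Then $\operatorname{div}W_k=g'*\rho_k$, and the admissibility conditions hold by the definition of $G_Q$.

By (2.4), $\sum_{k>m}\mathcal N_k(d_k)^2=o(1)$. By Poincaré's inequality, (2.9), (2.4), and (3.4),

$$\int\|d_m\|_{m,x}^2\,d\nu_m\lesssim\int|y*\rho_m|^2d\nu_m+\int\theta_m|\nabla y|^2+\mathcal N_m(Y)^2\lesssim e^2+o(1).$$

Proposition 2.5 therefore gives $v\in C_c^1(\Omega_j;\mathbb R^n)$ with

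$$\|v-u\|=o(1),\qquad\|\operatorname{div}(v-u)\|=o(1),\qquad\|\nabla(v-u)\|^2\le C_ne^2+o(1).$$

Take a diagonal sequence and use the liminf inequality for $\Phi_\lambda$. We get $\int M_\lambda u\cdot u\,d\mu\le C_n\int|u|^2d\mu$ for every $\lambda$ and every $u\in X_\mu$. Replacing $u$ by $\varphi u$, with $\varphi$ smooth, shows that $M_\lambda\le C_nI$ $\mu$-a.e.

Finally put $M:=\lim_\lambda M_\lambda$, redefined as $I$ on a $\mu$-null set. Monotone convergence in (2.1) gives $\Phi=\Psi$. □

**COROLLARY 3.3.** *Let $n\in\{2,3\}$ and let $D$ be bounded and open. The following assertions hold.*

(i) *Take the subsequence of Theorem 3.2, and let $g_j\to g$ in $X^*$. The solutions $u_j\in V(\Omega_j)$ of the Stokes problems with forces $g_j$ converge weakly in $X$ to the unique $u\in\operatorname{dom}\Psi$ with*

$$\int\nabla u:\nabla\varphi+\int Mu\cdot\varphi\,d\mu=\langle g,\varphi\rangle\quad\text{for all }\varphi\in\operatorname{dom}\Psi .$$

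*Weak cluster points of stationary Navier–Stokes solutions satisfy the same identity with $\int(u\cdot\nabla)u\cdot\varphi$ added on the left.*

(ii) *Let $u^\Omega_\lambda$ and $u^\Omega$ minimize $\operatorname{cl}f_\lambda^\Omega-2\langle g,\cdot\rangle$ and $\operatorname{cl}\psi^\Omega-2\langle g,\cdot\rangle$, respectively. Then $\|\nabla(u_\lambda^\Omega-u^\Omega)\|\to0$ as $\lambda\to\infty$, uniformly over all open $\Omega\subseteq D$ and all $g\in L^2$ with $\|g\|\le1$.*

(iii) *For every open $\Omega\subseteq D$, the family (1.2) satisfies (1.1); that is, $V(\Omega)=\{u\in H_0^1(\Omega)^n:\operatorname{div}u=0\}$. Moreover,*

$$\partial\psi^\Omega(z)=\bigcap_{\epsilon>0}\operatorname{cl}\bigcup_\lambda\partial_\epsilon f_\lambda^\Omega(z)\quad\text{for each }z\in\operatorname{dom}\psi^\Omega .\tag{3.6}$$

(iv) *Let $\Omega_j,\Omega\subseteq D$ be open. If $f_0^{\Omega_j}$ $\Gamma$-converges to $\operatorname{cl}f_0^\Omega$, then $\psi^{\Omega_j}$ $\Gamma$-converges to $\operatorname{cl}\psi^\Omega$. Thus convergence of the scalar Dirichlet problems implies convergence of the Stokes problems.*

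*Proof.* The first part of (i) is the convergence of minimizers under $\Gamma$-convergence. Navier–Stokes solutions are bounded in $X$, hence relatively compact in $L^4$. Their convective terms therefore converge in $X^*$ along weakly convergent subsequences, and can be included in $g_j$.

For (ii), put $E(v):=\|\nabla v\|^2-2\langle g,v\rangle$. We have $\|\nabla u_\lambda^\Omega\|\le C$ and $\|\operatorname{div}u_\lambda^\Omega\|^2\le C/\lambda$. For $\lambda$ large in terms of $\eta$, Theorem 3.1 and density give $v\in V(\Omega)$ with $E(v)\le E(u_\lambda^\Omega)+\eta$. By the minimality of $u_\lambda^\Omega$ and of $u^\Omega$,

$$\|\nabla(u^\Omega-u_\lambda^\Omega)\|^2\le E(u^\Omega)-E(u^\Omega_\lambda)\le\eta .$$

Under the hypothesis of (iv), $X_\mu=H_0^1(\Omega)^n$ and $\int|u|^2d\mu=0$ on this space. So for every subsequence, $\Psi$ is the Dirichlet energy on the solenoidal fields of $H_0^1(\Omega)^n$. For the constant sequence this limit is $\operatorname{cl}\psi^\Omega$. This proves (iv) and the first part of (iii).

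In (3.6), the inclusion $\supseteq$ follows from $\partial_\epsilon f^\Omega_\lambda(z)\subseteq\partial_\epsilon\psi^\Omega(z)$. Conversely, $\partial\psi^\Omega(z)=-2\Delta z+V(\Omega)^\perp$. By Young's inequality, $\partial_\epsilon f^\Omega_\lambda(z)$ contains

$$-2\Delta z+\nabla p+(H_0^1(\Omega)^n)^\perp\quad\text{whenever }\|p\|^2\le4\lambda\epsilon .$$

By the first part of (iii) and the bipolar theorem, the union of these sets over $p$ and $\lambda$ is dense in $\partial\psi^\Omega(z)$. □

Two examples clarify the statements. The first shows that Theorem 3.1 cannot come from a uniform error bound. The second shows that the matrix $M$ cannot be omitted.

*Example 3.1.* Let $\Omega=(0,1)\times(0,a)$ and $y=(a^{1/2}\phi(x_1)\phi(x_2/a),0)$, where $\phi\in C_c^\infty(0,1)$ is nonnegative and nonzero. As $a\to0$, $\|\nabla y\|$ stays bounded and $\|\operatorname{div}y\|=O(a)$.

Every $v\in V(\Omega)$ has zero flux through each vertical section, whereas $y$ has flux $a^{3/2}\phi(x_1)\int\phi$. By Poincaré's inequality on the sections, $\|\nabla(y-v)\|$ is bounded below independently of $a$. So the $L^2$ norm in the last estimate of (3.1) cannot be replaced by the $H^1$ norm.

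*Example 3.2.* Let $n=3$, and remove from a smooth domain $D$ the balls of radius $j^{-3}$ centered at the points of $j^{-1}\mathbb Z^3$. A ball of radius $r$ has capacity $4\pi r$ and Stokes drag $6\pi r$. Here $\mu=4\pi\,dx$ and, by [1], $M=\frac32I$. Thus $\Psi$ is not obtained by adding the constraint $\operatorname{div}u=0$ to the scalar limit $\Phi_0$.

## 4. Conclusions

In dimensions two and three, the supremum of the penalized energies commutes with $\Gamma$-limits along subsequences of arbitrary open subsets of a bounded set. This gives Brinkman's law with no hypothesis on the obstacles, uniform convergence of the penalty method, and the subdifferential formula (3.6), which has no normal cone term. The proof gives no useful rate for $\tau$, and the constant $C_n$ is far from optimal.

We make no claim for $n\ge4$. Lemma 2.7(ii) rests on the fact that a pipe of length $t$ and width $r$ in $\mathbb R^3$ has capacity about $t/\log(t/r)$, which leads to a barely divergent series. In higher dimensions, a branching system of pipes may be able to carry flux between distant obstacles without shielding them. We therefore expect nonlocal limits to occur for $n\ge4$, but we have not proved this.
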